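# Exact conditions for secure state estimation over Markov wireless channels without feedback or keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports an unstable linear plant to a user over a finite-state Markov channel (FSMC), and an eavesdropper listens over another FSMC. Expected secrecy means that the user's mean square error (MSE) stays bounded while the eavesdropper's diverges. Impicciatore et al. state that Bernoulli withholding of measurements achieves this exactly when the user has the larger average reception probability. We show that both directions fail, and we give criteria for much larger classes of mechanisms. We assume ergodic links with detectable losses, real-valued packets, no feedback, no shared key, and a user that can track the plant when nothing is withheld. For every plant, some mechanism achieves secrecy if and only if the eavesdropper's arrival process does not stochastically dominate the user's, and we give a limit formula for the best exponential rate of divergence. For every plant, a larger average reception probability suffices for withholding once the schedule may have memory. Under a generic condition on the dominant eigenvalues, withholding can give exponential divergence if and only if the eavesdropper is more likely than the user to miss some finite set of slots entirely. This last condition is undecidable for general FSMCs.

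## I. Introduction

A wireless sensor in a networked control system can be heard by any receiver within range. If the plant is unstable, its dynamics can serve as a defense, since a receiver that misses too much information loses track of the state. Tsiamis, Gatsis and Pappas [2] formalized this as perfect expected secrecy. For memoryless links, they proved that withholding measurements by independent coin flips works exactly when the user has the larger reception probability. They left open both more general channels and the necessity of this condition for general mechanisms.

Later schemes handle stronger eavesdroppers by using an additional resource. The scheduling policies of [3], [4] and the codes of [5] need feedback from the user. The encoding of [6] needs a pre-arranged secret sequence, and the partial encryption of [7] needs a key.

The closest work that uses neither resource is by Impicciatore, Tsiamis, Zacchia Lun, D'Innocenzo and Pappas [1]. Their Theorem 1 states that the criterion of [2] carries over to FSMCs as $\psi_u>\psi_e$, where $\psi_u,\psi_e$ are the average reception probabilities. Its proof uses one critical probability for both links. However, stability over an FSMC depends on the transition matrix and not only on the average [8], [10], so the two critical values need not agree.

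### A. Paper contribution

Section VI gives scalar counterexamples to both directions of [1, Thm. 1]. Under the assumptions of Sections II and III, we replace it by the following results.

1. Theorem 1 gives a necessary and sufficient condition for secrecy over all mechanisms, for every plant, together with the optimal divergence exponent. In our model, this answers the questions of [2] for FSMCs.
2. Theorem 2 treats mechanisms that only withhold raw measurements. With memory in the schedule, $\psi_u>\psi_e$ yields exponential divergence for every plant. For regular plants, defined in Section III, this inequality is the one-slot case of an exact criterion for exponential divergence. If the user's link has no lossless mode, we also find the optimal exponent for every plant.
3. Section V evaluates the criteria for nonnegatively correlated on-off links and the exponents for memoryless links. It also shows that no algorithm decides, for general FSMCs, whether withholding can achieve secrecy.

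Several tools are borrowed. The coded mechanism uses the secret sharing scheme of Ito, Saito and Nishizeki [11]. The role of eigenvalue ratios that are roots of unity is known from intermittent Kalman filtering [9], [10], and we handle it with a theorem of Schmidt [12]. One converse uses the classical complete monotonicity of the inverse determinant (see [13]).

### B. Notation and preliminaries

We write $[n]=\{0,\dots,n-1\}$, and intervals of time are sets of integers. A prime denotes transposition, $\dagger$ the pseudoinverse, and $\rho(\cdot)$ the spectral radius. Logarithms are natural. The positive constants $c,C$ never depend on time or on a set of received slots, and $\mathrm{poly}(k)$ stands for a bound $C(1+k)^C$. A *down-set* on $[n]$ is a family of subsets of $[n]$ that is closed under taking subsets.

### C. Paper organization

Section II describes the model and Section III the secrecy requirement. Section IV contains the two theorems. Section V studies particular eavesdroppers, and Section VI gives examples. The lemmas and the proofs of the propositions are in the appendix.

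## II. Problem formulation

The plant is
$$x(k+1)=Ax(k)+w(k),\qquad y(k)=Lx(k)+v(k),\tag{1}$$
with $x(k)\in\mathbb R^{n_x}$ and $y(k)\in\mathbb R^{n_y}$. The vectors $x(0),w(k),v(k)$ are mutually independent centered Gaussians with covariances $\Sigma_0,Q,R\succ0$. We put $w(-1)=x(0)$.

**Assumption 1.** $\rho:=\rho(A)>1$.

### A. Secrecy mechanism

A *mechanism* sends in slot $k$ a packet $z(k)$, which is a real vector or a blank symbol. The packet is a measurable function of $y(0),\dots,y(k)$ and of private randomness that is independent of the plant. Both receivers know the mechanism, and neither knows the private randomness. The sensor observes nothing about the links.

A *withholding mechanism* draws a random schedule $S\subseteq\mathbb N_0$, with any law, independently of the plant. It sends $y(k)$ if $k\in S$ and a blank otherwise. The *Bernoulli mechanism* of [1], [2] puts each slot in $S$ independently with probability $\lambda$.

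### B. Wireless link

Let $i\in\{u,e\}$ denote the user or the eavesdropper. The mode $\eta_i(k)$ is a finite, irreducible, aperiodic Markov chain with transition matrix $P_i$ and stationary law $\pi_i$. Given the modes, the arrival indicators $\xi_i(k)$ are independent, and $\xi_i(k)=1$ has probability $\hat\gamma_{i,m}$ in mode $m$. Put
$$\Xi_i=\{k:\xi_i(k)=1\},\qquad \psi_i=\sum_m\pi_{i,m}\hat\gamma_{i,m}.$$
Agent $i$ observes its modes, its arrival indicators, and $z(k)$ for $k\in\Xi_i$. In particular, it can tell a lost packet from a blank one.

### C. Probabilistic framework

Each link is independent of the plant and the sensor. The two links may depend on each other. As in [1], the initial mode distributions have full support. Replacing them by $\pi_i$ changes each MSE by at most a constant factor (see (3)), so we take the links to be stationary.

For a down-set $\mathcal D$ on $[n]$ and a finite set $S$, define
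$$\mu_i(\mathcal D)=\mathbb P(\Xi_i\cap[n]\in\mathcal D),\qquad f_i(S)=\mathbb P(\Xi_i\cap S=\emptyset).$$
Let $\kappa=1/\min_{i,m}\pi_{i,m}$. Every law on the modes is entrywise at most $\kappa\pi_i$, and the rows of $P_i^g$ converge to $\pi_i$. The Markov property therefore gives two facts.

- **(M1)** Conditioning on the history before time $t$ multiplies the probability of an event determined by $(\xi_i(s))_{s\ge t}$ by at most $\kappa$.
- **(M2)** For each $\delta\in(0,1)$ there is a gap $g(\delta)$ with the following property. If $H_1,\dots,H_M$ are events determined by $\xi_i$ on intervals separated by at least $g(\delta)$ slots, then
$$(1-\delta)^M\prod_j\mathbb P(H_j)\le\mathbb P\Big(\bigcap_jH_j\Big)\le(1+\delta)^M\prod_j\mathbb P(H_j).\tag{2}$$

## III. Optimal mean square expected secrecy

Let $J_i(k)$ be the minimum MSE for estimating $x(k)$ from the observations of agent $i$ before time $k$. For a set of slots $B$, let $\Phi_k(B)$ be the minimum MSE of $x(k)$ given $(z(t))_{t\in B\cap[k]}$. Let $m_k(B)$ be the same quantity with $y$ in place of $z$. Both are nonincreasing in $B$. By independence,
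$$J_i(k)=\mathbb E\,\Phi_k(\Xi_i),\qquad\text{and for withholding}\qquad J_i(k)=\mathbb E\,m_k(\Xi_i\cap S).\tag{3}$$
The second identity also holds if blanks cannot be distinguished from losses, as in [1].

**Definition 1.** A mechanism achieves *secrecy* if $\sup_kJ_u(k)<\infty$ and $J_e(k)\to\infty$. Its *exponent* is $\liminf_k k^{-1}\log J_e(k)$. We write $E_{\rm all}$ for the supremum of the exponent over all mechanisms with bounded $J_u$, and $E_{\rm wh}$ for the supremum over withholding mechanisms with bounded $J_u$.

**Assumption 2.** The user's MSE is bounded when every measurement is sent: $\sup_k\mathbb E\,m_k(\Xi_u)<\infty$.

Both suprema are then nonnegative, because $J_e(k)\ge\operatorname{tr}Q$ for $k\ge1$.

**Remark 1.** In [1], both agents use Markov jump filters, whose gain depends on the current mode. We allow all estimators, as in [2]. Hence Assumption 2 is implied by its counterpart in [1], and our divergence statements hold against every estimator. In our withholding scheme the user still needs only finitely many precomputed gains, but they are indexed by the arrivals in a frame.

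The next fact is needed for the counterexamples. It is a special case of known stability criteria; compare [8] and [1, Prop. 2].

**Proposition 1.** *Let the plant be scalar with $L=1$, and let $\Gamma_i=\operatorname{diag}(\hat\gamma_{i,m})$. Under the Bernoulli mechanism, $J_i(k)$ is bounded if $A^2\rho((I-\lambda\Gamma_i)P_i)<1$, and tends to infinity otherwise. The same holds for the optimal Markov jump filter of [1].*

*Proof.* See appendix. ∎

A trajectory of the plant can be invisible in the output at periodic times, and the following quantities record this. Let $p$ be the least common multiple of the orders of the roots of unity that are ratios of nonzero eigenvalues of $A$. Let $\mathcal V$ be the finite family of unions of residue classes modulo $p$ in $\mathbb N_0$, including $\emptyset$. For $V\in\mathcal V$, the space
$$\mathcal N_V=\{x\in\mathbb C^{n_x}: LA^tx=0\text{ for all }t\ge n_x,\ t\notin V\}$$
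is $A^p$-invariant. Put $r_V=\rho(A^p|_{\mathcal N_V})^{1/p}$, with $r_V=0$ if $\mathcal N_V=\{0\}$. Note that $r_{\mathbb N_0}=\rho$.

**Definition 2.** The plant is *regular* if $r_V<\rho$ for every $V\ne\mathbb N_0$.

**Remark 2.** If $L$ has full column rank, then $r_V=0$ for $V\neq\mathbb N_0$, so the plant is regular. Under Assumption 2, it is also regular if no two distinct eigenvalues of modulus $\rho$ have a root of unity as their ratio. In that case a dominant eigenvector of $A^p$ is an eigenvector of $A$. If it lay in $\mathcal N_V$ with $V\ne\mathbb N_0$, it would lie in $\ker L$ and hence in $\mathcal N_\emptyset$. But $r_\emptyset<1$ by Lemma 1.

For $n\in p\mathbb N$ and $S\subseteq[n]$, let $\Lambda_i(n,S)=\max_{V\in\mathcal V}r_V^{2n}f_i(S\cap V)$. Define
$$\Theta_n=\max_{\mathcal D}\frac{1+\rho^{2n}\mu_e(\mathcal D)}{1+\rho^{2n}\mu_u(\mathcal D)},\qquad \Theta^{\rm wh}_n=\max_{S\subseteq[n]}\frac{1+\Lambda_e(n,S)}{1+\Lambda_u(n,S)}.\tag{4}$$
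The first maximum is over down-sets on $[n]$ and is defined for all $n\geq1$. The second is used only for $n\in p\mathbb N$. Both are at least one.

## IV. Main result

**Theorem 1.** *Under Assumptions 1 and 2, some mechanism achieves secrecy if and only if*
$$\mu_e(\mathcal D)>\mu_u(\mathcal D)\quad\text{for some }n\text{ and some down-set }\mathcal D\text{ on }[n].\tag{5}$$
*Moreover, $E_{\rm all}=\lim_n n^{-1}\log\Theta_n$, and this number is positive if and only if (5) holds.*

**Theorem 2.** *Under Assumptions 1 and 2, consider the condition*
$$f_e(S_0)>f_u(S_0)\quad\text{for some finite set }S_0\subset\mathbb N_0.\tag{6}$$

*(a) For every plant, $\psi_u>\psi_e$ implies $E_{\rm wh}>0$.*

*(b) For a regular plant, $E_{\rm wh}>0$ if and only if (6) holds.*

*(c) Suppose either that $L$ has full column rank, or that $A$ has no eigenvalue on the unit circle and all $\hat\gamma_{u,m}>0$. If (6) fails, no withholding mechanism achieves secrecy.*

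*(d) If all $\hat\gamma_{u,m}<1$, then $E_{\rm wh}=\limsup_n n^{-1}\log\Theta_n^{\rm wh}$ for every plant.*

**Remark 3.** The inequality $\psi_u>\psi_e$ is (6) with $S_0=\{0\}$. In turn, (6) is (5) for the down-set $\{B:B\cap S_0=\emptyset\}$. Failure of (5) means that $\Xi_e$ stochastically dominates $\Xi_u$. By Strassen's theorem [14], the links can then be coupled so that $\Xi_u\subseteq\Xi_e$. The necessity of (5) is thus a degradedness argument of the kind familiar from wiretap channels [15]. Theorem 1 shows that this is the only obstruction.

*Proof of Theorem 1.* We begin with the sufficiency part.

*The mechanism.* Take $n$ large, and let $\ell$ be the least multiple of $p$ with $\ell\ge n+g(1/2)$. By Lemma 1 we may assume $\kappa\rho^{2\ell}f_u([\ell])\le1/4$. Let $\mathcal D$ be a nonempty maximizer of $\Theta_n$, and put
$$q=\frac1{4\kappa\,(1+\rho^{2\ell}\mu_u(\mathcal D))}.$$
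Divide time into blocks of length $\ell$. At the start of block $j$ the sensor computes
$$s_j=\mathbb E[x(j\ell)\mid y(0),\dots,y(j\ell-1)],$$
whose MSE is bounded by Assumption 2. Independently for each block, it declares the block *shared* with probability $q$ and *clear* otherwise. Every packet carries this flag.

In a clear block, every packet contains $s_j$. In a shared block, we use the scheme of [11]. Fix a Borel injection $\iota:\mathbb R^{n_x}\to(\mathbb R/\mathbb Z)^{n_x}$. Draw fresh shares $(\sigma_B)_{B\in\mathcal D}$, uniformly on the torus subject to $\sum_B\sigma_B=\iota(s_j)$. Slot $t\in[n]$ of the block carries all $\sigma_B$ with $t\notin B$. The remaining slots carry no shares.

Suppose a receiver gets the set $B_0\subseteq[n]$. If $B_0\notin\mathcal D$, then $B_0$ is contained in no member of $\mathcal D$, so the receiver gets every share and recovers $s_j$. If $B_0\in\mathcal D$, it misses $\sigma_{B_0}$. The other shares are independent uniform variables, independent of the plant and of the other blocks.

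*The user.* By (M1), the conditional probability that the user fails to decode a block is at most
$$\theta=\kappa\big(q\mu_u(\mathcal D)+f_u([\ell])\big)\le\tfrac12\rho^{-2\ell}.$$
Let the user propagate the latest $s_j$ decoded from a completed block, or $s_0=0$ if there is none. Decoding events are independent of the plant. Summing over the number $h$ of consecutive failed blocks gives
$$J_u(k)\le\sum_{h\ge0}\mathrm{poly}(h)\,\rho^{2\ell(h+2)}\theta^h<\infty.$$

*The eavesdropper.* Consider the event that the first $\lceil k/\ell\rceil$ blocks are all shared and that the eavesdropper's set $B_0$ lies in $\mathcal D$ in each of them. On this event its packets are independent of the plant. Since $\mathbb E\|x(k)\|^2\ge c\rho^{2k}$, (2) gives
$$J_e(k)\ge c\rho^{2k}\big(q\mu_e(\mathcal D)/2\big)^{\lceil k/\ell\rceil}.$$
Because $\ell\ge n$, we have $\rho^{2\ell}q\mu_e(\mathcal D)/2\ge(\Theta_n-1)/(8\kappa)$. If $\Theta_n\ge2$, it follows that $E_{\rm all}\ge\ell^{-1}\log(\Theta_n/(16\kappa))$. If $\Theta_n<2$, the same inequality is trivial. As $\ell-n$ is bounded,
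$$E_{\rm all}\ge\limsup_n n^{-1}\log\Theta_n.\tag{7}$$

*Positivity.* Let $n$ and $\mathcal D$ now satisfy (5). Choose $\delta$ so that
$$a:=(1+\delta)\mu_u(\mathcal D)<b:=(1-\delta)\mu_e(\mathcal D).$$
Choose $T\ge n+g(\delta)$ with $\rho^{2T}b>1$. The sets $B\subseteq[MT]$ with $(B-jT)\cap[n]\in\mathcal D$ for all $j<M$ form a down-set. By (2),
$$\Theta_{MT}\ge\frac{(\rho^{2T}b)^M}{1+(\rho^{2T}a)^M}.$$
This grows exponentially in $M$. By (7), $E_{\rm all}>0$, so secrecy is achievable.

We turn to the necessity part. For any mechanism, $\mathcal D_s=\{B\subseteq[k]:\Phi_k(B)>s\}$ is a down-set, and
$$J_i(k)=\int_0^{\Phi_k(\emptyset)}\mu_i(\mathcal D_s)\,ds.$$
If (5) fails, then $J_e(k)\le J_u(k)$ for all $k$. Secrecy is then impossible and $E_{\rm all}=0$.

In general, $\mu_e(\mathcal D_s)\le\Theta_k(\rho^{-2k}+\mu_u(\mathcal D_s))$ and $\Phi_k(\emptyset)\le\mathrm{poly}(k)\rho^{2k}$. Hence
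$$J_e(k)\le\Theta_k\big(\mathrm{poly}(k)+J_u(k)\big).$$
This gives $E_{\rm all}\le\liminf_n n^{-1}\log\Theta_n$. With (7), the limit exists and equals $E_{\rm all}$. ∎

*Proof of Theorem 2.* Lemma 3 shows that $E_{\rm wh}\ge\limsup_n n^{-1}\log\Theta_n^{\rm wh}$. For (a) and the sufficiency part of (b), it therefore suffices to make $\Theta_n^{\rm wh}$ grow exponentially along a subsequence.

Let $S_0\subseteq[n_0]$ satisfy (6), with $S_0=\{0\}$ in case (a). Choose $\delta$ so that
$$a:=(1+\delta)f_u(S_0)<b:=(1-\delta)f_e(S_0)<1.$$
Let $r_*<\rho$ be the largest of $1$ and the numbers $r_V$ that are smaller than $\rho$. Choose $T\ge n_0+g(\delta)$ with $T\equiv1\pmod p$ and $(\rho/r_*)^{2T}b>1$. Put
$$n=pMT,\qquad S=\bigcup_{j<pM}(jT+S_0).$$

Let $d_*$ be the least number of residue classes in a set $V$ with $r_V=\rho$. Since $r_\emptyset<1$, we have $1\le d_*\le p$. In case (a), $S$ has exactly $M$ points in each residue class. In case (b), only $V=\mathbb N_0$ has $r_V=\rho$, and $d_*=p$.

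In both cases, whenever $r_V=\rho$, the set $S\cap V$ is a union of at least $Md_*$ translates of $S_0$, with equality for some such $V$. By (2),
$$\Lambda_e(n,S)\ge\rho^{2n}b^{Md_*},\qquad 1+\Lambda_u(n,S)\le\rho^{2n}a^{Md_*}+2r_*^{2n}.$$
The ratio grows exponentially in $M$, because $b>a$ and
$$(\rho/r_*)^{2n}b^{Md_*}\ge\big((\rho/r_*)^{2T}b\big)^{pM}.$$

For necessity, suppose that (6) fails and $J_u$ is bounded. By Lemma 4, $J_e$ grows at most polynomially, and it is bounded under either hypothesis of (c). This completes (b) and proves (c). Part (d) follows from Lemmas 3 and 5. ∎

## V. Eavesdropper characterization

For the simplest bursty links, each criterion reduces to two inequalities. Call a link *on-off* if its modes are $0$ and $1$, with $\hat\gamma_{i,m}=m$.

**Proposition 2.** *Let both links be on-off, with $0<P_{i,01}\le P_{i,11}<1$. Then:*

- *(5) holds if and only if $P_{u,01}>P_{e,01}$ or $P_{u,11}>P_{e,11}$;*
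- *(6) holds if and only if $P_{u,01}>P_{e,01}$ or $\psi_u>\psi_e$.*

For memoryless links the exponents are explicit. Let $\mathrm{KL}$ denote binary relative entropy.

**Proposition 3.** *Let Assumptions 1 and 2 hold, and let both links be memoryless with $0<\psi_e<\psi_u<1$. Then*
$$E_{\rm all}=\max_{0\le\alpha\le\psi_u}\Big[\min\{2\log\rho,\ \mathrm{KL}(\alpha\|\psi_u)\}-\mathrm{KL}(\alpha\|\psi_e)\Big].$$
*If $L$ has full column rank, then*
$$E_{\rm wh}=2\log\rho\,\Big(1-\frac{\log(1-\psi_e)}{\log(1-\psi_u)}\Big).$$

Condition (6) ranges over infinitely many sets. In general, no computable test can replace it.

**Proposition 4.** *Fix the scalar plant $A=5/4$, $L=1$, and a memoryless user link with $\psi_u=1/2$. Given an eavesdropper FSMC with rational parameters, it is undecidable whether some withholding mechanism achieves secrecy.*

*Proofs.* See appendix. ∎

## VI. Example

Take $A=\sqrt2$ and $L=1$. Let $\mathsf G$ be the on-off link with $P_{01}=0.6$ and $P_{11}=0.9$, so that $\psi=6/7$. For this link,
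$$(I-\lambda\Gamma)P=\begin{pmatrix}0.4&0.6\\0.1(1-\lambda)&0.9(1-\lambda)\end{pmatrix}.$$
The spectral radius is strictly decreasing in $\lambda$, and at $\lambda=2/3$ the eigenvalues are $1/2$ and $1/5$. By Proposition 1, the MSE under Bernoulli withholding is bounded exactly when $\lambda>2/3$. Over the memoryless link $\mathsf M_\psi$, it is bounded exactly when $\lambda\psi>1/2$. For $\psi=0.8$ this means $\lambda>5/8$.

Assumptions 1 and 2 hold in each row of the following table. The last two columns follow from Theorems 1 and 2 and Proposition 2.

| User | Eavesdropper | $\psi_u>\psi_e$ | Bernoulli mechanism | Some withholding mechanism | Some mechanism |
|---|---|---|---|---|---|
| $\mathsf G$ | $\mathsf M_{0.8}$ | yes | fails for every $\lambda$ | yes | yes |
| $\mathsf M_{0.8}$ | $\mathsf G$ | no | works for $5/8<\lambda\le2/3$ | yes | yes |
| $\mathsf G$ | $\mathsf M_{0.88}$ | no | fails for every $\lambda$ | no | yes |

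The first row contradicts the sufficiency part of [1, Thm. 1], and the second contradicts its necessity part. Both apply to the filters used in [1]. The third row shows that coding can succeed where no withholding mechanism does.

To compare exponents, take $A=1.1$, $L=1$, and memoryless links with the averages $\psi_u=0.413$ and $\psi_e=0.219$ used in [1]. By (8) below, the supremum of the Bernoulli exponent is
$$\log\big(\rho^2-(\rho^2-1)\psi_e/\psi_u\big)\approx0.094.$$
Proposition 3 gives $E_{\rm wh}\approx0.102$ and $E_{\rm all}\approx0.165$. An eavesdropper that receives nothing has exponent $2\log\rho\approx0.191$.

## VII. Conclusion

In our model, stochastic domination by the eavesdropper's link is the only obstruction to expected secrecy over FSMCs. For regular plants, exponential divergence by withholding is decided by the probabilities of missing finite sets of slots. A larger average reception probability is sufficient for every plant, provided that the schedule may have memory.

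We have not characterized subexponential divergence under withholding for all plants. We have also not optimized the user's error bound, and the packet dimension or the number of gains in our constructions can be exponential in the block length.

## Appendix

*Proof of Proposition 1.* We first show that, whenever $L$ has full column rank,
$$c\,\bar m_k(B)\le m_k(B)\le C\,\bar m_k(B),\qquad \bar m_k(B)=\sum_{t=0}^k\|A^{k-t}\|_F^2\,\mathbf 1\{B\cap[t,k)=\emptyset\}.\tag{8}$$
The noises $w(t-1)$ with $B\cap[t,k)=\emptyset$ are independent of the data, which gives the lower bound. For the upper bound, use the estimate $A^{k-s}L^\dagger y(s)$, where $s$ is the last received slot, or zero if there is none. The measurement noise term is absorbed using $\|A^{k-s}\|_F\le\|A\|\,\|A^{k-s-1}\|_F$.

In the scalar case, (8) shows that $J_i(k)$ is within constant factors of
$$\sum_{j=0}^kA^{2j}\,\pi_i\big((I-\lambda\Gamma_i)P_i\big)^j\mathbf 1.$$
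Since $\pi_i$ is positive, this series converges exactly under the stated condition. For $L=1$, the estimate used above is a Markov jump filter with constant gain. So the optimal filter of that class obeys the same two bounds. ∎

**Lemma 1.** *For all $V\in\mathcal V$, all $k$ and all $B$,*
$$m_k(B)\ge c\sum_{t\in p\mathbb N_0,\ t<k}r_V^{2(k-t)}\,\mathbf 1\{B\cap V\cap[t,k)=\emptyset\}.\tag{9}$$
*Under Assumption 2, $\Lambda_u(n,[n])\to0$. In particular, $r_\emptyset<1$.*

*Proof.* We may assume $r_V>0$. Let $b\in\mathcal N_V$ be an eigenvector of $A^p$ whose eigenvalue has modulus $r_V^p$. As the eigenvalue is nonzero, $LA^sb=0$ for every $s\ge0$ outside $V$, and $\|A^sb\|\ge c\,r_V^s$ for every $s\ge0$.

Since $Q,\Sigma_0\succ0$, for small $\sigma>0$ we can write
$$w(t-1)=\sigma(\alpha_t\operatorname{Re}b+\beta_t\operatorname{Im}b)+\tilde w(t-1),$$
where all the variables on the right are independent Gaussians and $\alpha_t,\beta_t$ are standard. If $t\in p\mathbb N_0$ and $B\cap V\cap[t,k)=\emptyset$, the data do not involve $(\alpha_t,\beta_t)$. Each such pair contributes $\sigma^2\|A^{k-t}b\|^2$ to the MSE, which proves (9).

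Now take $B=\Xi_u$ and let $k\to\infty$ in $p\mathbb N$. Stationarity and Assumption 2 give $\sum_{n\in p\mathbb N}r_V^{2n}f_u(V\cap[n])<\infty$ for every $V$, so the terms tend to zero. ∎

For a finite set $B$, let $O_B$ stack the matrices $LA^t$, $t\in B$. Let $\Pi_B=I-O_B^\dagger O_B$ be the orthogonal projector onto its kernel, with $\Pi_\emptyset=I$. For $S\subseteq[n]$, define
$$\beta(n,S)=\mathbb E\|A^n\Pi_{\Xi_u\cap S}\|^2.$$

We use the following theorem of Schmidt [12]. Consider a nonzero complex linear recurrence sequence with nonzero characteristic roots. If no ratio of two distinct roots is a root of unity, the number of its zeros is bounded by a function of its order alone.

**Lemma 2.** *There is an integer $K$ such that every finite set $B$ admits $V(B)\in\mathcal V$ with*
$$\ker O_B\subseteq\mathcal N_{V(B)},\qquad |B\cap V(B)|\le K.\tag{10}$$
*Moreover, let $\ell\in p\mathbb N$, $S\subseteq[\ell]$ and $S^{(M)}=\bigcup_{j<M}(j\ell+S)$. Then*
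$$\limsup_{M\to\infty}\beta(M\ell,S^{(M)})^{1/M}\le\kappa\Lambda_u(\ell,S).$$

*Proof.* For $a\ge n_x$, each coordinate of $j\mapsto LA^{a+pj}x$ is a recurrence of order at most $n_x$ whose roots are nonzero eigenvalues of $A^p$. By the choice of $p$, no ratio of distinct roots is a root of unity. So each coordinate vanishes identically or has at most $Z=Z(n_x)$ zeros. Let $V(B)$ be the union of the residue classes that contain at most $Z+n_x$ elements of $B$. Then (10) holds with $K=p(Z+n_x)$.

For $n=M\ell\ge n_x$, (10) gives $\|A^n\Pi_B\|^2\le\mathrm{poly}(n)\,r_{V(B)}^{2n}$. If $V(\Xi_u\cap S^{(M)})=V$, the user entirely misses at least $M-K$ of the $M$ translates of $S\cap V$. By (M1), for large $M$,
$$\beta(n,S^{(M)})\le\mathrm{poly}(n)\sum_Vr_V^{2\ell M}M^K\big(\kappa f_u(S\cap V)\big)^{M-K}.$$
Taking $M$-th roots completes the proof. ∎

**Lemma 3.** *Under Assumptions 1 and 2, $E_{\rm wh}\ge\limsup_n n^{-1}\log\Theta_n^{\rm wh}$.*

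*Proof.* We may assume $\Theta_n^{\rm wh}\ge2$ for infinitely many $n$. Fix a multiple $g$ of $p$ with $g\ge g(1/2)$. Take a large such $n$, a maximizer $S\subseteq[n]$, and $\ell=n+g$. By Lemma 1, $\kappa\Lambda_u(\ell,[\ell])<1$.

Use frames of length $\tau=M\ell$. By Lemma 2, $\kappa\beta(\tau,[\tau])\le1/4$ for large $M$. Independently in each frame, the sensor follows the schedule $S^{(M)}$ with probability
$$q=\frac1{4\kappa\,(1+\beta(\tau,S^{(M)}))},$$
and sends every measurement otherwise.

Let $B_j\subseteq[\tau]$ be the positions of the measurements that the user receives in frame $j$, and let $Y_j$ stack them. The user runs the filter
$$\bar x_{j+1}=A^\tau\big[\bar x_j+O_{B_j}^\dagger(Y_j-O_{B_j}\bar x_j)\big],\qquad\bar x_0=0,$$
and predicts in open loop within each frame. The error $\tilde e_j=x(j\tau)-\bar x_j$ satisfies
$$\tilde e_{j+1}=A^\tau\Pi_{B_j}\tilde e_j+\omega_j.$$
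Given the schedule and the link, $\omega_j$ is centered and independent of $\tilde e_j$. Its variance is bounded, as there are finitely many patterns $B_j$. By (M1) and the choice of $q$,
$$\mathbb E\|\tilde e_{j+1}\|^2\le\tfrac12\,\mathbb E\|\tilde e_j\|^2+C.$$
So $J_u$ is bounded.

Let $V$ attain $\Lambda_e(n,S)$. Since $\Theta_n^{\rm wh}\ge2$, we have $\Lambda_e(n,S)\ge1$ and hence $r_V\ge1$. The term $t=0$ of (9), together with (2), gives
$$J_e(k)\ge c\,r_V^{2k}\Big[q\big(f_e(S\cap V)/2\big)^M\Big]^{\lceil k/\tau\rceil}.$$
Take the exponent, let $M\to\infty$, and apply Lemma 2. We obtain
$$E_{\rm wh}\ge\frac1\ell\log\frac{\Lambda_e(n,S)}{2\kappa(1+\Lambda_u(\ell,S))}\ge\frac1{n+g}\log\frac{\Theta_n^{\rm wh}}{4\kappa\rho^{2g}}.$$
Letting $n\to\infty$ proves the claim. ∎

**Lemma 4.** *Under Assumption 1, suppose that (6) fails. Then every withholding mechanism satisfies $J_e(k)\le\mathrm{poly}(k)(1+J_u(k))$. Under either hypothesis of Theorem 2(c), the factor $\mathrm{poly}(k)$ can be replaced by a constant.*

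*Proof.* By (3), it suffices to treat a deterministic $S\subseteq[k]$, with constants independent of $S$. If $L$ has full column rank, the claim follows from (8), because $\mathbb E\,\bar m_k(\Xi_i\cap S)$ is a nonnegative combination of values of $f_i$. The general case takes three steps.

*Step 1: reduction to a Gramian.* A change of coordinates alters each MSE by a bounded factor. So let $A=A_+\oplus A_-$ and $L=[L_+\ L_-]$, where the $d\times d$ block $A_+$ contains exactly the eigenvalues of modulus greater than one. For $B\subseteq[k]$, put
$$H_t=L_+A_+^t,\qquad G(B)=I+\sum_{t\in B}H_t'H_t,\qquad h(B)=\operatorname{tr}\big(A_+^kG(B)^{-1}(A_+^k)'\big).$$
We claim that
$$c\,h(B)\le m_k(B)\le C_k(1+h(B)),\tag{11}$$
where $C_k=\mathrm{poly}(k)$, and $C_k$ is constant if $A$ has no eigenvalue on the unit circle.

For the lower bound, split off an independent $N(0,cI)$ component from $x_+(0)$ and from each $v(t)$, and reveal all remaining noise. The component of $x_+(0)$ then has posterior covariance $cG(B)^{-1}$, which gives the bound.

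For the upper bound, put $\zeta=\sum_{s\ge-1}A_+^{-s-1}w_+(s)$ and $\Delta(t)=x(t)-(A_+^t\zeta,0)$. Then
$$\Delta_+(t)=-\sum_{s\ge t}A_+^{t-s-1}w_+(s),\qquad\Delta_-(t)=\sum_{s=-1}^{t-1}A_-^{t-s-1}w_-(s),$$
and $y(t)=H_t\zeta+\varepsilon(t)$ with $\varepsilon(t)=L\Delta(t)+v(t)$.

The covariance of $(\zeta,\varepsilon(0),\dots,\varepsilon(k-1))$ is at most $C_kI$, and $\mathbb E\|\Delta(k)\|^2\le C_k$. In general this follows by bounding traces. Without unit-circle eigenvalues, $\Delta$ is a convolution of the noise with a summable kernel, so Young's inequality gives a constant $C_k$.

The estimate $\hat\zeta=G(B)^{-1}\sum_{t\in B}H_t'y(t)$ has error
$$\zeta-\hat\zeta=G(B)^{-1}\Big(\zeta-\sum_{t\in B}H_t'\varepsilon(t)\Big),$$
whose covariance is at most $C_kG(B)^{-1}$. Estimating $x(k)$ by $(A_+^k\hat\zeta,0)$ proves (11), after enlarging $C_k$.

*Step 2: representation by missed sets.* For a row $a'$ of $A_+^k$,
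$$a'G^{-1}a=\frac{\det(G+aa')-\det G}{\det G}.$$
By the Cauchy–Binet formula, the numerator is a sum of squared minors. Each minor uses $a'$ and $d-1$ rows taken from $I$ and the $H_t$, $t\in B$. Group the minors by the set $F$ of times that they use. This gives numbers $c_F\ge0$, independent of $B$, such that
$$h(B)=\sum_{F\subseteq B,\ |F|<d}\phi_F(B),\qquad\phi_F(B)=\frac{c_F}{\det G(B\cup F)}.\tag{12}$$
For every $B$, whether or not it contains $F$, we have $\phi_F(B)\le h(B\cup F)\le h(B)$.

Let $X$ be a standard complex Gaussian vector in $\mathbb C^d$, independent of the links. Given $X$, put each $t\in[k]$ in a random set $U$ independently, with probability $1-\exp(-\|H_tX\|^2)$. The Gaussian integral gives
$$\mathbb P(U\cap B=\emptyset)=1/\det G(B).$$
Therefore
$$\mathbb E\,\phi_F(\Xi_i\cap S)=c_F\,\mathbb E\big[\mathbf 1\{U\cap F=\emptyset\}\,f_i(U\cap S)\big].$$

*Step 3: comparison.* Since $f_e\le f_u$, the last identity and (12) give
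$$\mathbb E\,h(\Xi_e\cap S)\le\sum_{F\subseteq S,\ |F|<d}\mathbb E\,\phi_F(\Xi_u\cap S).\tag{13}$$
The right side is at most $(k+1)^d\,\mathbb E\,h(\Xi_u\cap S)$.

Now suppose $\gamma=\min_m\hat\gamma_{u,m}>0$. The variable $\phi_F(\Xi_u\cap S)$ does not depend on the arrivals in $F$. Given the modes and the other arrivals, the event $F\subseteq\Xi_u$ has probability at least $\gamma^d$. By (12), the right side of (13) is then at most $\gamma^{-d}\,\mathbb E\,h(\Xi_u\cap S)$. Both claims now follow from (11). ∎

**Lemma 5.** *Under Assumptions 1 and 2, if $\bar\gamma=\max_m\hat\gamma_{u,m}<1$, then $E_{\rm wh}\le\limsup_n n^{-1}\log\Theta_n^{\rm wh}$.*

*Proof.* Fix $\epsilon\in(0,1/2)$ and $W\in p\mathbb N$ with $W\ge K/\epsilon$. Constants may depend on $W$. We first show that, for $k\in W\mathbb N$ and $B\subseteq[k]$,
$$m_k(B)\le\mathrm{poly}(k)\Big(1+\sum_V\sum_{t\in p\mathbb N_0,\,t<k}r_V^{2(k-t)}\,\mathbf 1\{|B\cap V\cap[t,k)|\le\epsilon k\}\Big).\tag{14}$$

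In the proof of (14), $s$ and $t$ denote multiples of $W$. With $V(\cdot)$ as in (10), put
$$V_s=V\big((B-s)\cap[W]\big),\qquad V^t=\bigcap_{t\le s<k}V_s,\qquad V^k=\mathbb N_0.$$
Then $\mathcal N_{V^t}=\bigcap_{t\le s<k}\mathcal N_{V_s}$ and $|B\cap V^t\cap[t,k)|\le Kk/W\le\epsilon k$. A window has finitely many patterns. So least squares in the window $s+[W]$ estimates $x(s)$ modulo $\mathcal N_{V_s}$ with bounded MSE.

Let $\mathcal E$ be a generalized eigenspace of $A^p$, with eigenvalue $\vartheta$, and let $x_{\mathcal E}$ be the corresponding component of the state. If $|\vartheta|\le1$, then $\mathbb E\|x_{\mathcal E}(k)\|^2\le\mathrm{poly}(k)$.

Suppose $|\vartheta|>1$. The spectral projection onto $\mathcal E$ is a polynomial in $A^p$, so it preserves $\mathcal N_{V_s}$. Hence $x_{\mathcal E}(s)$ is estimated modulo $\mathcal N_{V_s}\cap\mathcal E$ with bounded MSE. On $\mathcal E$, the negative powers of $A$ decay exponentially, and $A^{-p}$ preserves this subspace. Running (1) backwards therefore estimates $x_{\mathcal E}(t)$ modulo the same subspace, with MSE bounded uniformly in $t\le s$.

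If $\mathcal N_{V^t}\cap\mathcal E=\{0\}$, choose one window for each distinct $V_s$ with $t\le s<k$. These at most $2^p$ quotient maps are jointly injective on $\mathcal E$. So $x_{\mathcal E}(t)$ itself is estimated with bounded MSE.

Now let $t\in[0,k]$ be the least multiple of $W$ with $\mathcal N_{V^t}\cap\mathcal E\ne\{0\}$. Either $t=0$, or the previous paragraph applies at $t-W$. In both cases $x_{\mathcal E}(t)$ is estimated with bounded MSE. Propagating to time $k$ gives an MSE of at most
$$\mathrm{poly}(k)|\vartheta|^{2(k-t)/p}\le\mathrm{poly}(k)\,r_{V^t}^{2(k-t)}.$$
Summing over $\mathcal E$ proves (14).

Next fix a deterministic schedule $S$ and apply (14) to $B=\Xi_e\cap S$. The event in the indicator implies that, for some $F\subseteq[k]$ with $|F|\le\epsilon k$, the eavesdropper misses all of $(S\setminus F)\cap V\cap[t,k)$. There are at most $\exp(k\mathsf H(\epsilon))$ such sets $F$, where $\mathsf H$ is the binary entropy.

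Put $\tilde S=((S\setminus F)\cap[t,k))-t$. By (4),
$$r_V^{2(k-t)}f_e(\tilde S\cap V)\le\Theta^{\rm wh}_{k-t}\big(1+\Lambda_u(k-t,\tilde S)\big).$$
Removing one slot from a set multiplies $f_u$ by at most $(1-\bar\gamma)^{-1}$. So (9) gives
$$\Lambda_u(k-t,\tilde S)\le C(1-\bar\gamma)^{-\epsilon k}\,\mathbb E\,m_k(\Xi_u\cap S).$$
Combine these bounds and average over $S$. For $k\in W\mathbb N$,
$$J_e(k)\le\mathrm{poly}(k)\exp(k\mathsf H(\epsilon))\,(1-\bar\gamma)^{-\epsilon k}\,(1+J_u(k))\max_{n\le k}\Theta_n^{\rm wh}.$$
Take exponents and let $\epsilon\to0$. ∎

*Proof of Proposition 2.* We have $f_i([n])=(1-\psi_i)(1-P_{i,01})^{n-1}$. So $P_{u,01}>P_{e,01}$ gives (6), and hence (5), for large $n$. Also $\psi_u>\psi_e$ gives (6). The down-set of proper subsets of $[n]$ has probability $1-\psi_iP_{i,11}^{n-1}$, so $P_{u,11}>P_{e,11}$ gives (5).

For the converses, assume $P_{e,01}\ge P_{u,01}$. If also $P_{e,11}\ge P_{u,11}$, then $\psi_e\ge\psi_u$. Driving both chains by the same uniform variables keeps $\xi_u\le\xi_e$, so (5) fails.

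If instead $\psi_e\ge\psi_u$, put $\sigma_i=P_{i,11}-P_{i,01}\in[0,1)$. Then
$$(P_i^h)_{01}=\psi_i(1-\sigma_i^h)=P_{i,01}\sum_{j<h}\sigma_i^j.$$
Use the first expression if $\sigma_e\le\sigma_u$ and the second otherwise. In both cases $(P_e^h)_{00}\le(P_u^h)_{00}$. For nonempty $S$, $f_i(S)$ is $1-\psi_i$ times the product of $(P_i^h)_{00}$ over the successive gaps $h$ of $S$. So (6) fails. ∎

*Proof of Proposition 3.* For the lower bound on $E_{\rm all}$, take $\mathcal D=\{B:|B|\le\alpha n\}$ with $\alpha\le\psi_u$. The standard binomial bounds give
$$\mu_u(\mathcal D)\le e^{-n\mathrm{KL}(\alpha\|\psi_u)},\qquad\mu_e(\mathcal D)\ge e^{-n\mathrm{KL}(\alpha\|\psi_e)-o(n)}.$$

For the upper bound, split any $\mathcal D$ according to the cardinality $\alpha n$ of its members. The likelihood ratio is constant on each part. So the ratio in (4) is at most $1$ plus $n+1$ terms, each bounded by
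$$\min\big\{\rho^{2n},\,e^{n\mathrm{KL}(\alpha\|\psi_u)}\big\}\,e^{-n\mathrm{KL}(\alpha\|\psi_e)}.$$
Terms with $\alpha>\psi_u$ are at most one, and the stated maximum is nonnegative (take $\alpha=\psi_e$). Theorem 1 gives the first formula.

If $L$ has full column rank, then $\Lambda_i(n,S)=\rho^{2n}(1-\psi_i)^{|S|}$. By Theorem 2(d),
$$E_{\rm wh}=\max_{0\le\alpha\le1}\Big[\big(2\log\rho+\alpha\log(1-\psi_e)\big)^+-\big(2\log\rho+\alpha\log(1-\psi_u)\big)^+\Big].$$
The maximum is attained at $\alpha=-2\log\rho/\log(1-\psi_u)$, which is less than one by Lemma 1. ∎

*Proof of Proposition 4.* Assumption 2 holds by Proposition 1. By Theorem 2(b) and (c), withholding can achieve secrecy exactly when $f_e(S)>2^{-|S|}$ for some finite $S$.

It is undecidable whether a rational probabilistic automaton over $\{0,1\}$ accepts some word with probability strictly above a given rational threshold [16]. Reductions from this problem have been used for channel capacity [17] and for distances between hidden Markov models [18].

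Let $h(\mathsf a)$ be the acceptance probability of $\mathsf a=a_1\cdots a_l$ minus the threshold. Encode $\mathsf a$ as
$$\operatorname{code}(\mathsf a)=110\,a_10\,a_20\cdots a_l0\,11.$$
The factor $11$ occurs only at the two ends, so no proper factor of a codeword is a codeword. Put $\chi(\operatorname{code}(\mathsf a))=h(\mathsf a)$, and $\chi=0$ on all other words.

A finite automaton can check this format while passing the letters $a_j$ to the given automaton. Their product yields rational vectors $\alpha,\beta$ and matrices $K_0,K_1$ such that
$$\chi(1b_1\cdots b_j1)=\alpha'K_{b_1}\cdots K_{b_j}\beta$$
for every word $b_1\cdots b_j$. For rational $\epsilon>0$, define the matrices
$$X_0=\begin{pmatrix}1&0\\0&\epsilon K_0\end{pmatrix},\qquad X_1=\begin{pmatrix}1&\epsilon\alpha'\\\epsilon\beta&\epsilon K_1\end{pmatrix},$$
and let $N$ be their size. Let $\Omega(b_1\cdots b_t)$ be the top left entry of $X_{b_1}\cdots X_{b_t}$, with value $1$ on the empty word. Splitting each path at its last earlier visit to the first index gives
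$$\Omega(b_1\cdots b_t)=\Omega(b_1\cdots b_{t-1})+\sum_{s=1}^{t-1}\Omega(b_1\cdots b_{s-1})\,\epsilon^{t-s+1}\chi(b_s\cdots b_t).\tag{15}$$

Let $U$ be a rational matrix whose first column is $\mathbf 1$ and whose other columns form a basis of $\mathbf 1^\perp$. Put $M_0=UX_0U^{-1}$ and $M_1=\frac12UX_1U^{-1}$. The rows and columns of $M_0$ sum to one. As $\epsilon\to0$, both $M_0$ and $2M_1$ tend to $\mathbf 1\mathbf 1'/N$. So we can compute an $\epsilon$ with $0<M_1<M_0$ entrywise.

Let the eavesdropper's modes be the pairs $(m,\tilde m)$ of consecutive states of the chain $M_0$. Give the mode $(m,\tilde m)$ the loss probability $M_1(m,\tilde m)/M_0(m,\tilde m)$. This is an irreducible aperiodic FSMC with rational parameters. If $\mathsf b$ is the indicator word of $S$, then
$$f_e(S)=N^{-1}\mathbf 1'M_{b_1}\cdots M_{b_t}\mathbf 1=2^{-|S|}\Omega(\mathsf b).$$
In particular, $\Omega>0$.

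If $h\le0$ on all words, (15) gives $\Omega\le1$. If $h(\mathsf a)>0$, then (15) gives
$$\Omega(\operatorname{code}(\mathsf a))=1+\epsilon^{|\operatorname{code}(\mathsf a)|}h(\mathsf a)>1.$$
Thus withholding can achieve secrecy exactly when the automaton exceeds its threshold on some word. ∎
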